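# Verification Without Asymmetry: Optimal Transport from a Gaussian Reduces to Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifying that a coupling is nearly optimal can take far more evidence than refuting it. We show that both tasks have a dimension-free solution when one marginal is a standard Gaussian and the other is arbitrary. For every $\varepsilon$ there is a number $N(\varepsilon)$ with the following property. In any dimension $d$, and for any finitely supported target with second moment at most $d$, $N(\varepsilon)$ least-squares regressions produce a coupling with exact marginals and quadratic cost within $2\varepsilon d$ of the optimum. The regressions are of the kind used to train a diffusion model, and each is evaluated only on its own training distribution. No convexity, smoothness or independence is assumed of the target. Consequently, unless auxiliary-input one-way functions exist, the squared Wasserstein distance from the Gaussian to any circuit-sampled law on the cube can be approximated to any fixed error per coordinate in polynomial time. For two general circuit-sampled laws, the same task is NP-hard.

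## 1 Introduction

A generative model couples Gaussian noise with data. The cost of this coupling is easy to estimate, but the optimal cost is not: empirical estimates need exponentially many samples (Niles-Weed & Rigollet, 2022).

Anonymous (2026) proposed measuring the evidence needed to certify or refute a candidate coupling in a declared proof language. With coordinate blocks, certification can require all $d$ coordinates at once, while four edges refute any suboptimal full-support plan. Their auditor abstains when its budget runs out. This leaves open whether some other language avoids the growth with dimension without assumptions on the data.

For generative models the natural primitive is denoising: sample a pair of random vectors, then predict one from the other. We therefore ask:

*Can near-optimality of a coupling be decided with a number of denoising problems that depends on neither the dimension nor the data?*

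The answer is yes for a Gaussian source.

**Three contributions.** **(1) A dimension-free reduction.** A bounded number of regressions gives a near-optimal coupling, and hence matching upper and lower bounds on the optimal cost. The resulting auditor never abstains (Theorem 3 and Corollary 4).

**(2) A local-to-global principle.** Every coupling with a gap of order $d$ can be improved by changing one short Brownian increment of its Gaussian side. At one of boundedly many scales, an improvement can be found by regression (Theorems 8 and 9).

**(3) A complexity separation.** Estimating transport cost from a Gaussian reduces to inverting circuits on random inputs. For general sources, estimation is NP-hard and certification is coNP-hard (Theorem 10 and Proposition 11).

Related work is in Section 7, and proofs are in Appendix A.

## 2 Problem Setup and Proof Language

Let $\gamma=N(0,I_d)$. For random vectors in $\mathbb R^d$, write

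$$\langle A,B\rangle=\tfrac1d\,\mathbb E[A\cdot B],\qquad \|A\|^2=\langle A,A\rangle .$$

The Euclidean norm is $|\cdot|$. The target is $Y\sim\nu$, where $\nu$ has finite support and $\|Y\|\le1$. No bound depends on the size of the support, so a general target can first be rounded with arbitrarily small error. Put

$$m=\max\{\langle G,Y\rangle: G\sim\gamma\},$$

where the maximum is over couplings. For any $X\sim\gamma$ coupled with $Y$,

$$\mathbb E|X-Y|^2-W_2^2(\gamma,\nu)=2d\,\big(m-\langle X,Y\rangle\big). \tag{1}$$

**Definition 1 (Regression language).** A *regression procedure* starts from $Y$ and builds further random vectors. It may adjoin independent Gaussian noise or Brownian paths, form linear combinations and time averages, and branch on inner products of vectors already built. It may also make *calls*. A call takes a vector $A$ and a tuple $C$ already built, and returns $\mathbb E[A\mid C]$.

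As in a diffusion model, a time-indexed family $\mathbb E[A\mid C_r]$ counts as one call, since $r$ can be made a random input of a single regression. The language does not allow reweighting a distribution or evaluating a regression function away from its training law.

**Definition 2 (Inversion hypothesis).** INV is the statement that some randomized polynomial-time algorithm, given a Boolean circuit $f$, an integer $k$ in unary, and $f(z)$ for uniform $z$, returns $z'$ such that $(z',f(z))$ is within total variation $1/k$ of $(z,f(z))$.

INV holds unless auxiliary-input one-way functions exist (Impagliazzo & Luby, 1989; Ostrovsky & Wigderson, 1993).

## 3 Positive Verification Complexity

### 3.1 The main reduction

**Theorem 3 (Gaussian transport reduces to denoising).** *For every $\varepsilon\in(0,1]$ there is a regression procedure, the same for all $d$ and $\nu$, that makes at most $N(\varepsilon)$ calls and returns $X$ with*

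$$X\sim\gamma\ \text{ exactly},\qquad \mathbb E|X-Y|^2\le W_2^2(\gamma,\nu)+2\varepsilon d .$$

*The number $N(\varepsilon)$ depends only on $\varepsilon$. If $|Y|^2\le d$ almost surely, a second procedure achieves the same conclusion with $O(d\,\varepsilon^{-11})$ calls.*

**Corollary 4 (No abstention).** *Given the cost of any candidate coupling of $\gamma$ and $\nu$, $N(\varepsilon)$ calls either certify that its gap is at most $3\varepsilon d$ or exhibit a coupling that is cheaper by more than $\varepsilon d$.*

Indeed, compare the candidate's cost with $\mathbb E|X-Y|^2+\varepsilon d$.

### 3.2 Innovation moves as proof atoms

Fix $\lambda>0$. We measure progress by

$$\Lambda(X)=\langle X,Y\rangle-\tfrac{\lambda}{d}\,I(X;Y),$$

where $I$ is mutual information. Always $\Lambda\le1$, and $\Lambda=0$ when $X$ is independent of $Y$.

For $X\sim\gamma$ and a *scale* $t\in(0,1)$, take a fresh $Z\sim\gamma$ and set

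$$U=(1-t)X+\sqrt{t(1-t)}\,Z,\qquad s=s_t=\tfrac1t\,\mathbb E[X-U\mid Y,U]. \tag{2}$$

Then $X-U\sim N(0,tI)$ is independent of $U$, and $\langle Y,s\rangle=\langle X,Y\rangle$.

A move keeps $U$ and replaces the increment $X-U$. Choose a square-integrable signal $v=v(Y,U)$ and a fresh Brownian motion $W$. Define

$$O_r=rv+W_r,\qquad \hat v_r=\mathbb E[v\mid U,O_r],\qquad \mathcal D(v)=\frac1t\int_0^t\hat v_r\,dr ,$$

$$X^+=U+O_t-t\,\mathcal D(v). \tag{3}$$

The move inserts a signal and subtracts whatever a denoiser can detect of it.

**Proposition 5 (Soundness of a move).** *We have $X^+\sim\gamma$ and $\Lambda(X^+)\ge\Lambda(X)+t\,\Gamma(v)$, where*

$$\Gamma(v)=\langle Y-\lambda s,\,v-s\rangle-\tfrac\lambda2\|v-s\|^2-\|\mathcal D(v)\|. \tag{4}$$

The procedure can evaluate $\Gamma$, so it never needs to compute a mutual information.

### 3.3 The analytic input

We use one deep external result. Write $\|\cdot\|_*$ for the nuclear norm of a matrix.

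**Theorem 6 (Gaussian rearrangement; [SG], inequality (4.2) and Proposition 4.5).** *Let $n\ge2$ and $f\in L^2(\gamma_n;\mathbb R^n)$. Let $f^*$ be the gradient of a convex function with the same law as $f$ under $\gamma_n$. The $\gamma_n$-weighted total variation with integrand $\|\nabla f\|_*$ does not increase when $f$ is replaced by $f^*$.*

We need it only through the following consequence.

**Lemma 7.** *Let $X$ and $G$ be standard Gaussian vectors in $\mathbb R^n$ and $\mathbb R^k$, arbitrarily coupled with each other and with $Y$. Suppose that $q(y\mid x)=\mathbb P(Y=y\mid X=x)$ is smooth and positive, and put $S=\nabla_x\log q(Y\mid X)$. For $F=F(Y)\in\mathbb R^k$ and $\bar F=\mathbb E[F\mid X]$,*

$$\mathbb E[G\cdot\bar F]\le\big(\mathbb E|F-\bar F|^2\big)^{1/2}\big(\mathbb E|S|^2\big)^{1/2}.$$

## 4 Local Refutation Complexity

Fix $\varepsilon\in(0,1]$ and set

$$\lambda=\frac{\varepsilon^2}{128},\qquad M=\frac4\lambda,\qquad \kappa=\frac{\lambda\varepsilon^2}{16}.$$

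We first allow an arbitrary replacement of the increment.

**Theorem 8 (A global gap is visible in every short increment).** *Suppose that $X\sim\gamma$ and $\langle X,Y\rangle\le m-\varepsilon$. Form $U$ at a scale $h\le\varepsilon^2/64$. Over standard Gaussian vectors $B$ independent of $U$, the maximum of*

$$\sqrt h\,\langle Y,B\rangle-\tfrac\lambda d\, I(Y;B\mid U) \tag{5}$$

*exceeds its value at $B=(X-U)/\sqrt h$ by at least $2\kappa h$.*

This is not yet an algorithm, because (5) is itself a $d$-dimensional transport problem. Its optimizer is generated by a drift that reacts to the noise during the increment. The signal in (3) is fixed before the increment begins.

### 4.1 A margin that regression can find

The following constants depend only on $\varepsilon$:

$$\zeta=\frac{\kappa}{16},\quad \theta=\Big(\frac{\zeta}{4M}\Big)^2,\quad k=2^{\lceil(8M/\zeta)^2\rceil},\quad \eta=\theta^k,\quad \beta=\eta\zeta,\quad n_0=4k\Big\lceil\frac{8M}{\beta^2}\Big\rceil .$$

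At scale $t$, consider the iteration

$$v_0=s,\qquad v_{n+1}=v_n+\frac1{24}\Big(\beta\,(Y-\lambda s)-\mathbb E[\mathcal D(v_n)\mid Y,U]\Big). \tag{6}$$

Each step uses two calls.

**Theorem 9 (Quantitative refutation by denoising).** *Suppose that $X\sim\gamma$, that $\langle X,Y\rangle\le m-\varepsilon$, and that $\|s_t\|^2\le M$ for all $t\in(0,1)$. Then $\Gamma(v_n)\ge4\beta$ for some $t\in\{\theta,\theta^2,\dots,\theta^{n_0}\}$ and some $n\le12M^2/\zeta^2$.*

The proof takes one improvement from Theorem 8 at each of many scales. Coarse-scale improvements are almost determined before a final interval of length $t$. Averages of fine-scale improvements are dominated by a Gaussian in convex order. A Hilbert-space argument finds a direction that nearly has both properties, and this is enough for (6) to make progress.

## 5 Computational Limits

A *samplable law* is the output law of a Boolean circuit on uniform bits. The circuit is the input to the problem.

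**Theorem 10 (Gaussian transport is no harder than inversion).** *Assume INV and fix $\varepsilon\in(0,1]$. A randomized polynomial-time algorithm, given any samplable law $\nu$ on $[-1,1]^d$, estimates $W_2^2(\gamma,\nu)$ within $3\varepsilon d$ with probability at least $0.99$.*

If this problem were NP-hard for some fixed $\varepsilon$, then $\mathrm{NP}\not\subseteq\mathrm{BPP}$ would imply that auxiliary-input one-way functions exist. To our knowledge, that implication is open.

Two standard constructions show why the theorem needs both a restriction on the source and a computational hypothesis.

**Proposition 11 (Hardness).**

1. *For two samplable laws on $\{-1,1\}^d$ and any fixed $\delta\in(0,1)$, it is NP-hard to distinguish $W_2^2\le\delta d$ from $W_2^2\ge(2-\delta)d$. This holds even when the independent coupling has cost $2d$.*
2. *Under the decisional Diffie–Hellman assumption, $W_2^2(\gamma,\nu)$ cannot be estimated within $d/2$ in polynomial time.*

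By the first part, certifying the independent coupling is coNP-hard, even under a large promised gap. Unless NP = coNP, no proof language gives polynomial-size, efficiently checkable certificates for general samplable marginals.

## 6 The Auditor

Put $t_0=\beta\theta^{n_0}$. Start with $X\sim\gamma$ independent of $Y$, and repeat the following round.

| Step | Action |
|---|---|
| Forget | Form $U,s$ at scale $t_0$. If $\lVert s\rVert^2>M$, make the move $v=0$ at that scale and begin a new round. |
| Smooth | Otherwise replace $X$ by $U/\sqrt{1-t_0}$. |
| Search | At each scale $\theta,\dots,\theta^{n_0}$, run (6) for $n\le12M^2/\zeta^2$. If some iterate has $\Gamma(v_n)\ge4\beta$, make that move and begin a new round. |
| Halt | Otherwise return $X$. |

**Why halting is evidence.** By Theorem 9, the search cannot fail while the correlation gap is at least $\varepsilon$. Its failure is therefore the positive certificate.

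**Numerical slack.** The first test may go either way when $3M/4\le\|s\|^2\le M$. The second may go either way when $2\beta\le\Gamma<4\beta$. The proofs allow for this.

## 7 Related Work

**Transport by repeated regression.** The flow map of a diffusion model is generally not optimal (Lavenant & Santambrogio, 2022). Rectified flow (Liu et al., 2023) can have nonoptimal fixed points (Hertrich et al., 2025). Bridge matching (Shi et al., 2023) converges to an entropic plan, but we know of no bound on its rounds that controls the cost uniformly over dimensions and targets. Sinkhorn iteration has general guarantees (Altschuler et al., 2017). Its steps reweight by factors $e^{\Theta(d)}$, however, and are not calls in the sense of Definition 1. Our second procedure is a one-sided discrete relative of the projected Langevin dynamics of Conforti et al. (2023).

**Certificates and hardness.** The candidate-specific viewpoint comes from Anonymous (2026). For a candidate map, the gap in (1) is the Monge gap of Uscidda & Cuturi (2023). Khoo & Tang (2025) obtain local lower bounds, with guarantees for sparse Gaussian models and perturbations of product measures. Taşkesen et al. (2023) prove #P-hardness of semi-discrete transport at high precision. Our guarantee needs no structure in the target and concerns fixed error per coordinate.

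**Borrowed tools.** Theorem 6 is due to [SG]. It is a vector-valued form of Gaussian isoperimetry, related to the multi-bubble theorem of Milman & Neeman (2022). We use the Föllmer drift as presented by Lehec (2013), and the innovation theorem of filtering (Fujisaki et al., 1972). The observation process in (3) is that of stochastic localization (Eldan, 2013). Lemma 12 is a Hilbert-space case of a property of super-reflexive spaces studied by James (1972).

## 8 Discussion: What the Regression Language Adds

**Why the source matters.** A Gaussian splits into independent increments, and an innovation restores an increment's law exactly. Gaussian isoperimetry then makes a global gap visible in one short increment. For the hard instances of Proposition 11(1), a substantially cheaper coupling would instead reveal a good solution to a system of equations.

**Planting ground states.** Take any hypergraph with $d$ edges and uniform spins $\sigma_i=\pm1$, and let $Y_e=\prod_{i\in e}\sigma_i$. The support of $Y$ is a group. By symmetry, the maximizer of $G\cdot y$ over this support has law $\nu$. Hence $md$ is the expected maximum energy of the Gaussian spin glass on the hypergraph. Theorem 3 plants a configuration within $\varepsilon d$ of this maximum in expectation, while the disorder stays exactly Gaussian.

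## 9 Limitations and Conclusion

**Limitations.** Our bound on $N(\varepsilon)$ is triply exponential in a power of $1/\varepsilon$, so the dimension-free procedure is not practical. The error is additive and proportional to $d$. Theorem 3 uses population regressions. The proof of Theorem 10 tolerates inverse-polynomial errors, but we make no claim about learning the regressions from few samples. The output is a coupling, and need not be a deterministic map.

**Conclusion.** For a Gaussian source and an arbitrary target, the same bounded amount of denoising suffices for both certification and refutation. Whether a number of calls polynomial in $1/\varepsilon$ and independent of $d$ suffices remains open.

## A Proofs

### A.1 Proof of Proposition 5

Given $U$, the likelihood of $v$ depends on the path $(O_u)_{u\le r}$ only through $O_r$. So $\hat v_r$ is the conditional mean of $v$ in the filtration generated by $U$ and $O$, and it is a martingale. By the innovation theorem, $O_r-\int_0^r\hat v_u\,du$ is a Brownian motion in that filtration. It is therefore independent of $U\sim N(0,(1-t)I)$, and $X^+\sim\gamma$.

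Since $\|Y\|\le1$,

$$\langle X^+-X,Y\rangle\ge t\big(\langle Y,v-s\rangle-\|\mathcal D(v)\|\big).$$

Data processing and comparison with Wiener measure give

$$I(Y;X^+)\le I(Y;U)+I(Y;O\mid U)\le I(Y;U)+\tfrac{td}2\|v\|^2 .$$

A law with mean $b$ has relative entropy at least $|b|^2/(2t)$ with respect to $N(0,tI)$. Hence

$$I(Y;X)=I(Y;U)+I(Y;X-U\mid U)\ge I(Y;U)+\tfrac{td}2\|s\|^2 .$$

Combine these three bounds, using $\|v\|^2-\|s\|^2=2\langle s,v-s\rangle+\|v-s\|^2$. ∎

### A.2 Proof of Lemma 7

Write $\bar F=f(X)$, where $f$ is bounded and smooth. Padding with zeros and independent Gaussian coordinates, we may assume $n=k\ge2$. Optimality of the Brenier map gives $\mathbb E[G\cdot f(X)]\le\mathbb E[X\cdot f^*(X)]$.

For smooth $g$, Gaussian integration by parts gives $\mathbb E[X\cdot g(X)]=\mathbb E\operatorname{tr}\nabla g\le\mathbb E\|\nabla g\|_*$. The left side is continuous in $L^2$, so $\mathbb E[X\cdot f^*(X)]$ is at most the total variation of $f^*$. Theorem 6 now gives

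$$\mathbb E[G\cdot f(X)]\le\mathbb E\|\nabla f(X)\|_* .$$

Finally, $\nabla f(X)=\mathbb E[(F-\bar F)S^\top\mid X]$ and $\|ab^\top\|_*=|a||b|$. Apply Jensen's inequality and Cauchy–Schwarz. ∎

### A.3 Proof of Theorem 8

Put $a=\langle X,Y\rangle$, $G=(X-U)/\sqrt h$ and $p(y\mid u)=\mathbb P(Y=y\mid U=u)$. As a Gaussian convolution, $p$ is smooth and positive, and

$$\nabla_u\log p(Y\mid U)=h^{-1/2}\,\mathbb E[G\mid Y,U],\qquad \langle Y,G\rangle=\sqrt h\,a. \tag{7}$$

**The optimizer.** For a function $\psi$ on the support of $\nu$, let

$$\varphi(b)=\lambda\log\sum_y p(y\mid u)\,e^{(\sqrt h\,b\cdot y-\psi(y))/\lambda}.$$

Choose $\psi=\psi_u$ to minimize $\sum_yp(y\mid u)\psi(y)+\int\varphi\,d\gamma$, and write $\varphi_u$ for the resulting $\varphi$. Modulo constants, this finite-dimensional objective is coercive and has positive definite Hessian. After normalization, $\psi_u$ is therefore smooth in $u$.

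The first-order condition says that

$$f_{y,u}(b)=\exp\big((\sqrt h\,b\cdot y-\psi_u(y)-\varphi_u(b))/\lambda\big) \tag{8}$$

has $\gamma$-integral one. Given $(Y,U)$, draw $B$ from $f_{Y,U}\,\gamma$. Since $\sum_yp(y\mid u)f_{y,u}=1$, the vector $B$ is standard Gaussian and independent of $U$. The posterior of $Y$ is $q(y\mid u,b)=p(y\mid u)f_{y,u}(b)$.

Let $h\delta$ be the value of (5) at $B$ minus its value at $G$. The expectations of $\psi$ and $\varphi$ are the same under the two couplings, so

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(G\mid Y,U)\,\big\|\,f_{Y,U}\gamma\big)=dh\delta/\lambda .$$

The same identity for any competitor shows that $B$ maximizes (5).

Since $\varphi_u$ is convex, $f_{y,u}\gamma$ is 1-strongly log-concave. It therefore satisfies Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ (Otto & Villani, 2000). We may thus couple $G$ and $B$, conditionally on $(Y,U)$, so that

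$$\|G-B\|\le\sqrt h\,\rho,\qquad \rho:=\sqrt{2\delta/\lambda}. \tag{9}$$

It suffices to prove $\rho\ge\varepsilon/2$, since then $\delta\ge\lambda\varepsilon^2/8=2\kappa$. So assume $\rho\le1$. By (7) and (9),

$$a':=h^{-1/2}\langle Y,B\rangle\le a+\rho\le2 .$$

**The score in $b$.** Let $T=\mathbb E[Y\mid U,B]$. Then $S_b:=\nabla_b\log q(Y\mid U,B)=\sqrt h\,(Y-T)/\lambda$. Gaussian integration by parts gives $\langle Y,B\rangle=\langle Y-T,S_b\rangle$. Consequently

$$\|Y-T\|^2=\lambda a',\qquad \|S_b\|^2=ha'/\lambda. \tag{10}$$

**The score in $u$.** Set $F=\nabla_u[\log p(Y\mid u)-\psi_u(Y)/\lambda]$, evaluated at $u=U$, and $\bar F=\mathbb E[F\mid U,B]$. Then $S_u:=\nabla_u\log q(Y\mid U,B)=F-\bar F$. Differentiating $\int q(y\mid u,b)\,d\gamma(b)=p(y\mid u)$ and using (7) gives

$$\mathbb E[S_u\mid Y,U]=h^{-1/2}\,\mathbb E[G\mid Y,U].$$

Write $\mathbb E_u$ for expectation given $U=u$. Under it, $F$ is a bounded function of $Y$, and $\mathbb E_u[S_u\cdot B]=0$. Thus

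$$\sqrt h\,\mathbb E_u|S_u|^2=\sqrt h\,\mathbb E_u[F\cdot S_u]=\mathbb E_u[F\cdot G]=\mathbb E_u[\bar F\cdot G]+\mathbb E_u[S_u\cdot(G-B)].$$

Both $B$ and $G$ are standard Gaussian given $U=u$. By Lemma 7 and Cauchy–Schwarz, the last expression is at most

$$(\mathbb E_u|S_u|^2)^{1/2}\Big((\mathbb E_u|S_b|^2)^{1/2}+(\mathbb E_u|G-B|^2)^{1/2}\Big).$$

Cancel the first factor and take the $L^2$ norm in $u$. With (9) and (10), this yields

$$\|S_u\|\le\sqrt{a'/\lambda}+\rho. \tag{11}$$

**The global bound.** Apply Lemma 7 to the Gaussian vector $(U/\sqrt{1-h},B)\in\mathbb R^{2d}$, the function $F=Y$, and a Gaussian attaining $m$. Using (10) and (11),

$$m\le\|Y-T\|\big(1+\|S_u\|+\|S_b\|\big)\le a'+\sqrt{\lambda a'}\,(1+\rho)+\sqrt h\,a'.$$

Hence $m\le a+\rho+2\sqrt{2\lambda}+2\sqrt h\le a+\rho+\varepsilon/2$. Since $m\ge a+\varepsilon$, we obtain $\rho\ge\varepsilon/2$. ∎

### A.4 Two auxiliary lemmas

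**Lemma 12.** *Let $V_1,\dots,V_k$ have norm at most $M$ in a Hilbert space, where $k=2^{\lceil(8M/\zeta)^2\rceil}$. For some $j$ there are $V^-\in\operatorname{conv}\{V_i:i<j\}$ and $V^+\in\operatorname{conv}\{V_i:i\ge j\}$ with $\|V^+-V^-\|\le\zeta/4$.*

*Proof.* For a dyadic interval $I$ of indices, let $w_I$ be the point of least norm in $\operatorname{conv}\{V_i:i\in I\}$. For $I'\subset I$, the projection inequality gives

$$\|w_{I'}-w_I\|^2\le\|w_{I'}\|^2-\|w_I\|^2.$$

Start with the full interval. If the points of both halves are within $\zeta/8$ of $w_I$, take them as $V^-$ and $V^+$. Otherwise pass to a half for which this fails. The squared norm then increases by more than $\zeta^2/64$. This happens fewer than $(8M/\zeta)^2$ times, so we stop before reaching a singleton. ∎

**Lemma 13 (Convex order controls the denoiser).** *Fix a scale $t$, and let $\xi\sim N(0,tI)$ be independent of $(Y,U)$. Let $w$ be a random vector such that $\xi+tw$ is a deterministic convex combination of $N(0,tI)$ vectors, each independent of $U$. Realize the noise in (3) as $(r/t)\xi+b_r$, where $b$ is a Brownian bridge on $[0,t]$ independent of everything else. Then every square-integrable $v=v(Y,U)$ satisfies*

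$$\tfrac14\|\mathcal D(v)\|^2\le\langle\mathcal D(v),\,v-w\rangle .$$

*Proof.* Define

$$c_r(u,o)=\log\mathbb E\big[e^{o\cdot v-r|v|^2/2}\mid U=u\big].$$

This is the log density of $O_r$ given $U=u$, relative to $N(0,rI)$. It is convex in $o$, and $\nabla_oc_r(U,O_r)=\hat v_r$. It lies between $\mathbb E[o\cdot v-r|v|^2/2\mid U=u]$ and $|o|^2/(2r)$, so the expectations below are finite.

Put $Q(r)=\|\hat v_r\|^2$. Itô's formula gives $dc_r=\hat v_r\cdot dO_r-\frac12|\hat v_r|^2dr$. Therefore

$$\tfrac1d\,\mathbb E\,c_r(U,O_r)=\tfrac12\int_0^rQ(u)\,du.$$

If $G_r\sim N(0,rI)$ is independent of $U$, then $\mathbb Ee^{c_r(U,G_r)}=1$, so $\mathbb E\,c_r(U,G_r)\le0$. The vector

$$O_r+r(w-v)=(r/t)(\xi+tw)+b_r$$

is a convex combination of such vectors $G_r$. Using convexity twice,

$$0\ge\tfrac1d\,\mathbb E\,c_r\big(U,O_r+r(w-v)\big)\ge\tfrac12\int_0^rQ(u)\,du+r\langle\hat v_r,w-v\rangle .$$

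Divide by $r$ and average over $(0,t)$:

$$\langle\mathcal D(v),v-w\rangle\ge\frac1{2t}\int_0^tQ(r)\log\frac tr\,dr\ge\frac1{2t}\int_0^tQ(r)\Big(1-\frac rt\Big)dr .$$

Since $\hat v$ is a martingale, $\langle\hat v_r,\hat v_{r'}\rangle=Q(r\wedge r')$. The last expression therefore equals $\|\mathcal D(v)\|^2/4$. ∎

### A.5 Proof of Theorem 9

**Step 1: improvements on one probability space.** Using an independent Brownian bridge, extend $X$ to a Brownian motion $(U_r)_{0\le r\le1}$ with $U_1=X$. Let $\mathcal F_r$ be generated by $Y$ and $(U_u)_{u\le r}$, and put

$$\sigma_r=\frac{\mathbb E[X-U_r\mid Y,U_r]}{1-r}.$$

This is the Föllmer drift of the law of $X$ given $Y$. We use its standard properties (Lehec, 2013):

- $\sigma$ is an $\mathcal F$-martingale.
- $W_r=U_r-\int_0^r\sigma_u\,du$ is an $\mathcal F$-Brownian motion.
- $I(Y;X\mid U_r)=\frac d2\int_r^1\|\sigma_u\|^2du$.

The pair $(U_{1-t},\sigma_{1-t})$ realizes $(U,s)$ in (2). In particular, $\|\sigma_r\|^2\le M$ and $\|Y-\lambda\sigma_r\|\le2$.

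Fix $h\le\theta$. On $[1-h,1]$, use the same $W$ to generate the optimizer (8) by its own Föllmer drift $\sigma^h$. For each $(y,u)$, the function $\log f_{y,u}$ has bounded first and second derivatives. The drift is thus bounded and Lipschitz, and the equation has a strong solution. Its endpoint is

$$X^h=X+hV_h,\qquad V_h=\frac1h\int_{1-h}^1(\sigma^h_r-\sigma_r)\,dr .$$

The corresponding conditional information is $\frac d2\int_{1-h}^1\|\sigma_r^h\|^2dr$.

The law of $Y$ given $(U_r)_{r\le1-h}$ depends only on $U_{1-h}$. Hence $X^h-U_{1-h}$ is $N(0,hI)$ and independent of that whole path. It follows that

$$X^h-U_{1-t}\sim N(0,tI)\ \text{ is independent of }U_{1-t}\qquad(t\ge h). \tag{12}$$

Let $A_h^2=\frac1h\int_{1-h}^1\|\sigma^h_r-\sigma_r\|^2dr$. Theorem 8 states that

$$\frac1h\int_{1-h}^1\langle Y-\lambda\sigma_r,\ \sigma^h_r-\sigma_r\rangle\,dr-\frac\lambda2A_h^2\ge2\kappa. \tag{13}$$

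The first term is at most $2A_h$, so $\|V_h\|\le A_h\le M$. The part of the integral defining $V_h$ before time $1-t$ is $\mathcal F_{1-t}$-measurable. Cauchy–Schwarz on the remaining part gives

$$\|V_h-\mathbb E[V_h\mid\mathcal F_{1-t}]\|\le M\sqrt{t/h}\qquad(t\le h). \tag{14}$$

**Step 2: scales on which the drift is nearly constant.** The numbers $J_i=\|\sigma_{1-\theta^i}\|^2$ are nondecreasing and at most $M$. Among $\lceil8M/\beta^2\rceil$ consecutive windows of length $4k$, starting at $i=1$, one therefore satisfies

$$J_{i_0+4k}-J_{i_0}\le\beta^2/8.$$

Let $\mathcal H=\{\theta^{i_0},\dots,\theta^{i_0+k-1}\}$. All its exponents are at most $n_0$.

Take $h\le t$ in $\mathcal H$. By orthogonality of martingale increments, $\|\sigma_r-\sigma_{1-t}\|^2\le\beta^2/8$ for $1-h\le r\le1-\theta^{i_0+4k}$. For later $r$ it is at most $M$. Since $M\theta^{3k}\le\beta^2/8$,

$$\frac1h\int_{1-h}^1\|\sigma_r-\sigma_{1-t}\|^2dr\le\frac{\beta^2}4. \tag{15}$$

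**Step 3: a nearly predictable direction.** Apply Lemma 12 to $(V_h)_{h\in\mathcal H}$, listed in decreasing order of $h$. It gives a scale $t\in\mathcal H$ and vectors

$$V^-\in\operatorname{conv}\{V_h:h>t\},\qquad V^+=\sum_{h\le t}\alpha_hV_h,$$

where the $\alpha_h$ are convex weights and $\|V^+-V^-\|\le\zeta/4$.

From now on write $U=U_{1-t}$, $s=\sigma_{1-t}$, $R=Y-\lambda s$ and $P=\mathbb E[\,\cdot\mid\mathcal F_{1-t}]$. By (14),

$$\|V^+-PV^+\|\le\|V^+-V^-\|+\|V^--PV^-\|\le\zeta/4+M\sqrt\theta=\zeta/2. \tag{16}$$

By (13) and (15), every $h\le t$ in $\mathcal H$ satisfies $\langle R,V_h\rangle\ge2\kappa-\lambda M\beta/2\ge\kappa$. Define

$$v^*=s+\eta PV^+,\qquad w=\frac1t\int_{1-t}^1\sigma_r\,dr+\eta V^+,\qquad \xi=W_1-W_{1-t}.$$

Since $R$ is $\mathcal F_{1-t}$-measurable, and by (15) and (16),

$$\|v^*-s\|\le\eta M,\qquad\langle R,v^*-s\rangle\ge\eta\kappa=16\beta,\qquad\|w-v^*\|\le\beta. \tag{17}$$

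Moreover,

$$\xi+tw=(X-U)+\sum_{h\le t}\alpha_h\frac{\eta t}{h}\,(X^h-X).$$

We have $\eta t\le h$ for all $h\in\mathcal H$, so this is a convex combination of $X-U$ and the vectors $X^h-U$. By (12), Lemma 13 applies. Together with (17), it gives

$$\langle\mathcal D(v),v-v^*\rangle\ge\tfrac14\|\mathcal D(v)\|^2-\beta\|\mathcal D(v)\|\qquad\text{for every }v=v(Y,U). \tag{18}$$

The noise in $\mathcal D(v)$ is independent of $\mathcal F_{1-t}$, so $P\mathcal D(v)=\mathbb E[\mathcal D(v)\mid Y,U]$. On the left of (18), we may therefore replace $\mathcal D(v)$ by this conditional mean.

**Step 4: the iteration succeeds.** Put $\Delta_n=\|\mathcal D(v_n)\|$ and $g_n=\beta R-\mathbb E[\mathcal D(v_n)\mid Y,U]$. Suppose that $\|v_n-v^*\|\le\eta M$, as holds for $n=0$, and that $\Gamma(v_n)<4\beta$.

Then $\frac\lambda2\|v_n-s\|^2\le8M\eta^2\le4\beta$. By (4), $\langle R,v_n-s\rangle<8\beta+\Delta_n$. Now (17) and (18) give

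$$\langle g_n,v^*-v_n\rangle\ge8\beta^2-2\beta\Delta_n+\tfrac14\Delta_n^2\ge2\beta^2+\tfrac1{12}\Delta_n^2=:E_n .$$

Also $\|g_n\|^2\le8\beta^2+2\Delta_n^2\le24E_n$. Since $v_{n+1}=v_n+g_n/24$,

$$\|v_{n+1}-v^*\|^2\le\|v_n-v^*\|^2-\frac{E_n}{24}\le\|v_n-v^*\|^2-\frac{\beta^2}{12}.$$

The initial squared distance is at most $\beta^2M^2/\zeta^2$. So there are at most $12M^2/\zeta^2$ consecutive failures. ∎

### A.6 Proof of Theorem 3

Run the auditor of Section 6. Every step preserves $X\sim\gamma$.

**Termination.** In a Forget step, $\|s\|^2\ge3M/4$. Hence

$$\Gamma(0)=\tfrac\lambda2\|s\|^2-\langle X,Y\rangle\ge\tfrac12,$$

and $\Lambda$ increases by at least $t_0/2$. A Smooth step does not increase information, and loses at most $t_0$ in correlation. A successful Search gains at least $2\beta\theta^{n_0}=2t_0$.

Every round except the last thus gains at least $t_0/2$. Since $\Lambda$ starts at $0$ and never exceeds $1$, there are at most $2/t_0+1$ rounds. Each uses $O(n_0M^2/\zeta^2)$ calls.

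**Correctness.** A Smooth step is taken only when $\|s_{t_0}\|^2\le M$. By Brownian scaling, the Föllmer drift of the new $X$ is $\sqrt{1-t_0}\,\sigma_{(1-t_0)r}$. By the martingale property, its squared norm is at most $M$ at all times. So if the Search fails, Theorem 9 gives $\langle X,Y\rangle>m-\varepsilon$. Apply (1).

**The second procedure.** Suppose $|Y|^2\le d$. Use the single scale $t=\varepsilon^2\lambda^4/(16d)$, and repeatedly make the move

$$v=(Y-\mathbb E[Y\mid U])/\lambda.$$

Put $a=\langle X,Y\rangle$ and $e=\|Y-\mathbb E[Y\mid U]\|$. Then

$$\Gamma(v)=\frac{e^2}{2\lambda}+\frac\lambda2\|s\|^2-a-\|\mathcal D(v)\| .$$

Lemma 7 gives $m\le e+e\|s\|$. If $e\le2\sqrt\lambda$, the first two terms above sum to at least $e\|s\|\ge m-\varepsilon/4$. Otherwise their sum exceeds $2\ge m$.

The martingale $\hat v$ starts at zero. Its diffusion coefficient is the conditional covariance of $v$, whose trace is at most $d/\lambda^2$. Hence $\|\mathcal D(v)\|\le\sqrt{td}/\lambda^2=\varepsilon/4$.

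So $\Gamma(v)\ge\varepsilon/2$ whenever $a\le m-\varepsilon$. Start from the independent coupling and make $\lfloor2/(\varepsilon t)\rfloor+1=O(d\varepsilon^{-11})$ moves, each using two calls. Some iterate must have $a>m-\varepsilon$. Return the iterate of largest correlation. ∎

### A.7 Proof of Theorem 10

We simulate the auditor. Constants and polynomial degrees may depend on $\varepsilon$. By the triangle and Jensen inequalities, every vector $A$ that it builds satisfies $\mathbb E|A|^4\le C_\varepsilon d^2$.

Call a tuple $(E;A)$ *simulable* if the following holds. For each $\delta>0$, in time polynomial in the input size and $1/\delta$, we can construct a sampling circuit whose output $(\tilde E;\tilde A)$ has a coupling with $(E;A)$ such that

$$\mathbb P\big(\tilde E\ne E\ \text{ or }\ |\tilde A-A|>\delta\big)\le\delta .$$

We call the entries of $E$ *exact* and those of $A$ *approximate*. A continuous exact entry is stored as a cell of a fine grid, and stands for a uniform point of that cell, drawn independently. Initially $Y$ is exact. Three operations preserve simulability.

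*Linear combinations.* These can be appended as approximate entries.

*Adding fresh noise.* If $\tau$ is at least inverse-polynomial, $A+\tau Z$ can be appended as an exact entry. Indeed, $N(a,\tau^2I)$ and $N(\tilde a,\tau^2I)$ are within total variation $|a-\tilde a|/\tau$. Averaging the density over grid cells of side $\ell$ costs at most a further $\ell\sqrt d/\tau$. Thus $U$ is exact, and so are the values of $O$ on a uniform time grid of polynomial size.

*Conditioning on exact entries.* Let $E'$ be a subtuple of $E$. Project $A$ and $\tilde A$ onto a ball of radius $L$. This changes $\mathbb E[A\mid E']$ by at most $\mathbb E|A|^2/L$ in $L^1$.

Let $\mu(e)$ and $\tilde\mu(e)$ be the conditional means of the projected vectors given $E'=e$ and $\tilde E'=e$. For any vector field $g$ with $|g|\le1$, the coupling gives

$$\mathbb E\big[g(E')\cdot(\mu-\tilde\mu)(E')\big]\le\delta+4L\delta .$$

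Hence $\mathbb E|(\mu-\tilde\mu)(E')|\le\delta+4L\delta$.

Apply INV, with error $\delta$, to the circuit that outputs $\tilde E'$. Run the inverter $n$ times independently, and average the projected values of $\tilde A$ on the returned seeds. This estimates $\tilde\mu(\tilde E')$ with expected error at most $2L\delta+L/\sqrt n$. Choose first $L$, then $\delta^{-1}$ and $n$, polynomially large. By Markov's inequality, $\mathbb E[A\mid E']$ can be appended as an approximate entry.

Every call of the auditor conditions on $(Y,U)$ or on $(U,O_r)$, and these are exact. Since $\hat v$ is a martingale, an $n$-point Riemann sum for $\mathcal D(v)$ has mean squared error at most $\mathbb E|v|^2/n$. Its terms are computed in parallel, and none uses another's inverter. Each call therefore enlarges the circuit polynomially. There are at most $N(\varepsilon)$ calls, so the final size is polynomial.

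The fourth-moment bound lets us estimate all inner products by truncated sample means, to any required constant accuracy. Use independent samples for these boundedly many estimates. With probability at least $0.99$, all tests respect the slack in Section 6, and the final cost is estimated within $\varepsilon d$. Theorem 3 completes the proof. ∎

### A.8 Proof of Proposition 11

**Part 1.** Consider a system $Az=b$ of $d$ equations over $\mathbb F_2$, each in three distinct variables. Håstad (2001) proved that it is NP-hard to distinguish two cases: some assignment violates at most $\delta d/4$ equations, or every assignment violates at least $(1/2-\delta/4)d$.

For uniform $z$, take the laws of $(-1)^{Az}$ and $(-1)^{Az+b}$. The squared distance between the points indexed by $z$ and $z'$ is four times the number of equations violated by $z+z'$. Translation by a best assignment is a coupling that attains the minimum at every point. So $W_2^2$ is four times the least number of violations. Every coordinate is unbiased, so the independent coupling costs $2d$.

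**Part 2.** Under the stated assumption, Peikert & Waters (2008) construct two computationally indistinguishable families of circuits on $2d$ input bits. Those in the first family are injective, and those in the second have images of size $2^{o(d)}$. Compose the circuit with a random pairwise independent hash into $\{-1,1\}^d$.

In the first case, the leftover hash lemma makes the output exponentially close to uniform with high probability, so $m=\sqrt{2/\pi}+o(1)$. In the second case, the Gaussian maximal inequality gives

$$m\le\sqrt{2\log|\operatorname{supp}\nu|/d}=o(1).$$

Since $W_2^2(\gamma,\nu)=2d(1-m)$, an estimate within $d/2$ distinguishes the two families. ∎
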